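# Composing Per-Domain Latency Guarantees on FIFO Paths with Poisson Traffic and Dependent Service Times: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical network-slice management splits an end-to-end (E2E) latency guarantee among domains, which dimension their links as isolated queues. Real links are not isolated: a packet keeps its length, and each link reshapes the traffic entering the next. We determine what the isolated calculations imply on a path of $n$ first-in, first-out (FIFO) links with unbounded buffers, a Poisson source, and single-link Poisson cross traffic. Different packets are independent, but the service times of one packet may depend on each other arbitrarily. Let $\varepsilon_d$ be the probability that link $d$, in isolation, exceeds its delay budget. For arbitrary service distributions, the total budget is exceeded with probability at most $8\ln(4n)\sum_d\kappa_d\varepsilon_d$, where $\kappa_d$ is a ratio of idle fractions. Each $\kappa_d$ is necessary, and any fixed relative slack in the deadline removes the logarithm. For exponential service times, the probability is at most $10(\sum_d\sqrt{\varepsilon_d})^2$ at all stable loads, and the exponent $1/2$ cannot be increased. Consequently, on such paths, the worst-case factor by which Kleinrock's independence approximation underestimates mean delay is $(2+o(1))\ln n$.

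## I. Introduction

### A. Background

Kobayashi, Suzuki, Kawahara, and Kobayashi [1] study an E2E controller that divides a delay bound into budgets $\delta_d$, and a guarantee level $g$ into levels $g_d$ with $\prod_d g_d\ge g$. We call this the *product rule*. Their algorithm learns which division to select. The value of any selected division depends on whether the admitted slice then meets its service level agreement (SLA).

They prove that it does if the domain-level guarantees hold inside the running network and the domains are independent. Their domain controllers, however, check isolated queueing models with Poisson input. This modeling step goes back to Kleinrock's independence approximation [2].

### B. Research Objective and Challenges

**Research Objective:** We seek a rule that converts the probabilities computed in isolation into a guarantee for the running network. It should meet two requirements.

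- *(R1) Validity:* it holds when packets keep their lengths and links have different speeds.
- *(R2) Locality:* it uses only the isolated violation probabilities and, where unavoidable, the link loads.

**Challenges:** There are two obstacles.

- *(L1) Distorted input:* a downstream link does not receive the traffic for which it was dimensioned. Hence even the union bound is unavailable.
- *(L2) Heavy load:* summing tail estimates over the possible starts of busy periods gives constants that diverge as a link approaches saturation.

### C. Proposed Approach

We compare the network with one in which packets follow a timetable. When a link exceeds its budget, the timetable slips by the excess and then recovers at a controlled rate. Each link can then be analyzed against the original Poisson source, which addresses (L1). A potential function built from the exact isolated workload law bounds the time spent recovering, which addresses (L2).

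Under the Poisson FIFO model of Sec. III, the contributions are as follows.

- **Distribution-Free Composition:** Theorem 1 gives a weighted union bound for all service distributions and all dependence within a packet.
- **Square-Root Law:** For exponential service times, Theorem 2 gives a rule whose constant depends on neither the loads nor the path length.
- **Sharpness:** Theorem 3 shows that the weights and the square root are necessary. The product rule can certify reliability tending to one while the true reliability tends to zero.
- **Consequences:** We obtain the leading term of the worst-case error of Kleinrock's mean-delay formula, the exact delay scaling for Pareto lengths on identical links, and a loss bound for exponential service without cross traffic.

### D. Paper Organization and Major Symbols

Sec. II reviews related work, Sec. III gives the model, and Sec. IV states the problem. Sec. V presents the upper bounds, Sec. VI evaluates their sharpness, and Sec. VII discusses their use. Proofs are in the appendices.

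| Symbol | Meaning |
|---|---|
| $D$, $\sigma_d$ | E2E delay and service times of the tagged packet |
| $\delta_d$, $x=\sum_d\delta_d$ | Link budget and E2E budget |
| $\rho_d$, $\gamma_d=1-\rho_d$ | Load and headroom of link $d$ |
| $W_d$, $\bar F_d$ | Isolated stationary workload and its tail |
| $\varepsilon_d$, $\kappa_d$ | Isolated violation probability and its weight |
| $m_d$, $M=\sum_dm_d$ | M/M/1 mean sojourn time and Kleinrock's E2E estimate |

## II. Related Work

### A. Queues in Series

**(i) Exact analysis.** With exponential service times redrawn independently at each link, sojourn times along an overtake-free path are independent [3], [4]. Boxma [5] solves two queues with identical service times. Wolff [6] allows arbitrary dependence in light traffic.

**(ii) Tail asymptotics.** Lelarge [7] computes exponential decay rates, including for identical service times. Baccelli and Foss [8] give subexponential asymptotics for tandems. The headroom of the most loaded downstream queue already appears in their formula, so our weights have an asymptotic precedent.

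### B. Non-Asymptotic Bounds

**(i) Stochastic network calculus.** The closest work is by Burchard, Ciucu, and Liebeherr. They prove $\Theta(n\log n)$ delay scaling for exponentially bounded traffic [9], [10]. For Pareto traffic of index $\beta\in(1,2)$, they prove the upper bound $O(n^{(\beta+1)/(\beta-1)}(\log n)^{1/(\beta-1)})$ [11]. Their traffic classes are wider than ours, but their bounds need traffic envelopes and have load-dependent constants. Recent cross-domain contracts [12] also use envelopes, with a prefactor that diverges at saturation.

**(ii) Sharper tandem bounds.** Bouillard [13] applies a martingale bound at one server of a tandem with independent arrival and service processes. Ciucu and Mehri [14] obtain polynomial-exponential bounds for light-tailed tandems with non-Poisson arrivals.

**Takeaway.** To our knowledge, no earlier result bounds the E2E violation probability by the isolated ones with universal constants under dependent service. Nor are we aware of an earlier determination of the worst-case error of Kleinrock's formula over all link speeds and loads.

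## III. System Model

### A. Network and Traffic Model

Links $1,\dots,n$ are work-conserving FIFO servers in series. Buffers are unbounded unless stated otherwise. Constant propagation delays are subtracted from the budgets beforehand.

**(i) Source Traffic:** Packets are emitted according to a Poisson process of rate $\lambda$. They carry i.i.d. service vectors $S=(S_1,\dots,S_n)\in[0,\infty)^n$ with an arbitrary joint law. A packet that leaves the path after link $j$ has $S_d=0$ for $d>j$, and letting it continue with zero service affects no other packet. The model therefore covers every root-to-leaf path of a downlink tree.

**(ii) Local Traffic:** Each link may also receive a finite-rate Poisson stream with i.i.d. service times, whose packets use only that link. All streams are independent.

We say that packets have *fixed lengths* if each has a random length $L$ and needs time $L/C_d$ at every link $d$ that it uses.

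**(iii) Tagged Packet:** A tagged packet is emitted at time $0$ and crosses all links. Its service vector $\sigma$ has any law and is independent of the other traffic. This includes a typical packet of any source flow that crosses the whole path.

### B. E2E Delay

Suppose that source packets reach a link at times $a_1\le a_2\le\cdots$ with service times $s_1,s_2,\dots$. Let $N[v,v']$ be the local work arriving in $[v,v']$. Packet $k$ departs at

$$
\sup_{v\le a_k}\Big\{v+N[v,a_k]+\sum_{i\le k:\ a_i\ge v}s_i\Big\}.\tag{1}
$$

This time cannot decrease if source arrivals are postponed in order, service times are increased, or packets are added. We define the stationary delay $D$ of the tagged packet as the increasing limit obtained by starting all streams further in the past.

## IV. The Composition Problem

### A. Isolated Certificates

Let $\nu_d(ds)$ be the arrival rate at link $d$ of packets with service time in $ds\subset(0,\infty)$. It is the sum of a source part $\nu_d^{\rm src}$ and a local part $\nu_d^{\rm loc}$. We assume $0<\rho_d:=\int s\,\nu_d(ds)<1$.

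Let $W_d$ be the stationary workload of the M/G/1 queue with input $\nu_d$, independent of $\sigma$. Write $\bar F_d(y)=\Pr(W_d>y)$ for $y\in\mathbb R$. For budgets $\delta_d\ge0$ with sum $x$, define

$$
\varepsilon_d:=\Pr(W_d+\sigma_d>\delta_d),\qquad
\kappa_d:=\frac{\gamma_d}{\min_{j\ge d}\gamma_j}.
$$

The problem is to bound $\Pr(D>x)$ from the certificates $\varepsilon_d$. If loads do not increase along the path, every $\kappa_d$ equals one.

### B. The Exponential Case

**Assumption 1 (Exponential marginals).** Given the links it uses, every packet, including the tagged one, has an exponential service time of rate $\mu_d$ at each such link $d$. Source packets use initial segments of the path.

Let $\lambda_d$ and $\Lambda_d$ be the source rate and total packet rate at link $d$, so that $\lambda_1\ge\dots\ge\lambda_n$. Put

$$
m_d=\frac1{\mu_d-\Lambda_d},\qquad w_d=\frac{m_d}{M},\qquad H=\sum_dw_d\ln\frac1{w_d}\le\ln n .
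$$

Then $\varepsilon_d=e^{-\delta_d/m_d}$, and Kleinrock's approximation predicts $\mathbb ED=M$.

## V. Proposed Method

### A. Timetable Comparison

Holding packets until their deadlines is an idea from jitter control [15]. Here it serves only as a proof device, and the network is unchanged. The potential function solves a Poisson equation for the workload, a standard tool [16]. The new steps are the recovering timetable and its analysis.

Call $\varphi:\mathbb R\to[0,1]$ a *profile* if it is nonincreasing, right-continuous, and equal to $1$ on $(-\infty,0)$. Given profiles $\varphi_d$, put $u_d(y)=\mathbb E\varphi_d(y-W_d)$.

**Lemma 1 (Timetable inequality).** Let $p_d>0$, $\alpha_d\in[0,1]$, $a_d\ge0$, and $k_d:=p_d\gamma_d$. Suppose that, for every $d$:

- (C1) $k_d\ge2$, and $a:=\sum_ia_i<1$;
- (C2) $\nu_d^{\rm src}\le\alpha_d\nu_d$, and $\alpha_d(p_d-1)\le p_i-1$ for all $i<d$;
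- (C3) $u_d(y)\le k_d\varphi_d(y)+a_d$ for all $y\ge0$.

Then, for all real $\delta_1,\dots,\delta_n$,

$$
\Pr\Big(D>\sum_d\delta_d\Big)\le\frac1{1-a}\sum_dk_d\,\mathbb Eu_d(\delta_d-\sigma_d).
$$

**Lemma 2 (Choice of profile).** Fix a link and omit its index.

*(i)* Let $k\ge2$, $1<b\le2$, and $h>0$ satisfy $\ln(\rho/h)\le(1-1/b)k$. Some profile has $u\le b\bar F$ on $\mathbb R$ and $u\le k\varphi+bh$ on $[0,\infty)$.

*(ii)* Let $0<\xi\le1$ and $k\ge17/\xi$. Some profile has $u=k\varphi$ on $[0,\infty)$ and $u((1+\xi)y)\le2\bar F(y)$ for all real $y$.

The proofs are in Appendices A and B.

### B. Theoretical Guarantees

**Theorem 1 (Distribution-free composition).** In the model of Sec. III,

$$
\Pr(D>x)\le8\ln(4n)\sum_d\kappa_d\varepsilon_d .\tag{2}
$$

Moreover, for every $0<\xi\le1$,

$$
\Pr\big(D>(1+\xi)x\big)\le\frac{34}{\xi}\sum_d\kappa_d\varepsilon_d .\tag{3}
$$

**Theorem 2 (Square-root law).** In the model of Sec. III under Assumption 1,

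$$
\Pr(D>x)\le10\,e^{2H-x/M}\le10\Big(\sum_d\sqrt{\varepsilon_d}\Big)^2 .\tag{4}
$$

Hence $\mathbb ED\le(2H+1+\ln10)M\le(2\ln n+3.31)M$.

On an unbranched path with fixed lengths and no local traffic, the logarithm disappears and the leading constant is one.

**Proposition 1 (One slowest link).** Suppose that there is no local traffic, that $\sigma$ has the law of $S$, and that some link $*$ satisfies $S_d\le S_*$ almost surely for all $d$. Then

$$
\Pr(D>x)\le\sum_d\frac{\gamma_d}{\gamma_*}\,\frac{\varepsilon_d}{1-\varepsilon_d}.
$$

**Corollary 1 (Pareto lengths).** Consider unit-speed links with equal local rates, possibly zero, and let all source packets cross all links. Let all packets have fixed lengths with $\Pr(L>y)=y^{-\beta}$ for $y\ge1$, where $\beta>1$. There are $c,C>0$, depending only on $\beta$ and the arrival rates, such that for all $n$ and $x\ge n$,

$$
c\min\{1,n^\beta x^{1-\beta}\}\le\Pr(D>x)\le Cn^\beta x^{1-\beta}.
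$$

The delay scale is therefore $n^{\beta/(\beta-1)}$. For Poisson traffic, this lowers the exponent of $n$ in [11] and removes the logarithm.

**Corollary 2 (Finite buffers).** Suppose that Assumption 1 holds and there is no local traffic. Let link $d$ drop arrivals that find $K_d$ packets present, and put $M_d=m_1+\dots+m_d$, computed from offered rates. Then (4) bounds the probability that the tagged packet is delivered with delay above $x$, and

$$
\Pr(\text{drop at link }d)\le10\,d^2\Big(\frac{\lambda_dM_d}{1+\lambda_dM_d}\Big)^{K_d}.\tag{5}
$$

These five results are proved in Appendix C.

## VI. Evaluation

We evaluate the bounds analytically. None of the following examples uses local traffic, and the proofs are in Appendix D.

**Theorem 3 (Sharpness).**

*(i) Weights.* Fix loads $\rho_1,\dots,\rho_n\in(0,1)$. Suppose that $\Pr(D>x)\le\sum_dR_d\varepsilon_d$ for all budgets and all fixed-length instances with these loads. Then $R_d\ge\kappa_d$ for every $d$. The same holds with $(1+\xi)x$ in place of $x$ if arbitrary service vectors are allowed.

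*(ii) Square root.* There are unbranched $n$-link paths with fixed exponential lengths for which

$$
\mathbb ED\ge\big(2\ln n-3\ln\ln n-O(1)\big)M .
$$

For every $z>1/2$, these paths admit budgets with $\sum_d\varepsilon_d^{\,z}\to0$ and $\Pr(D>x)\to1$ as $n\to\infty$.

*(iii) Loss.* Take two unit-speed links, fixed exponential lengths of mean one, an unbounded first buffer, and a second buffer of size $K$. Then

$$
\liminf_{\lambda\to0}\lambda^{-K}\Pr(\text{drop at link }2)\ge2^{K-2}.
$$

**Short Paths:** With two links at loads $0.5$ and $0.99$, the examples in (i) violate the budget with probability arbitrarily close to $50(\varepsilon_1+\varepsilon_2)$. They use only two packet sizes.

**Long Paths:** Part (ii) with $z=1$ shows that the product rule fails for isolated certificates even with exponential lengths. Together with Theorem 2, it gives

$$
2\ln n-3\ln\ln n-O(1)\ \le\ \sup\frac{\mathbb ED}{M}\ \le\ 2\ln n+3.31 .
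$$

The supremum is over all $n$-link instances of Sec. III that satisfy Assumption 1. The same bounds hold if it is restricted to fixed lengths.

**Loss:** In (iii), the isolated M/M/1/$K$ formula predicts $(1+o(1))\lambda^K$, so it misses a factor exponential in $K$. Bound (5) gives $(40+o(1))(2\lambda)^K$, which is correct there up to an absolute constant.

## VII. Discussion

### A. A Valid Decomposition Space

Under Assumption 1, the product rule can be replaced by

$$
1-g_d=\eta_d^2\,\frac{1-g}{10},\qquad \eta_d\ge0,\quad\sum_d\eta_d=1 .
$$

A domain with several links meets its share if its link budgets sum to at most its delay budget and its values $\sqrt\varepsilon$ sum to at most $\sqrt{1-g_d}$. By (4), the E2E latency guarantee then holds. The factor $10$ is paid once, however deep the management hierarchy is.

The decisions still form a product of simplices, which is the action space used in [1]. For three single-link domains, equal weights, and $g=0.9999$, the rule requires about 33% more spare service rate $\mu_d-\Lambda_d$ than the product rule.

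### B. Scope

We do not know whether the logarithm in (2) is necessary, and the numerical constants are not optimized. The proofs do not cover non-Poisson sources. They also exclude cross traffic that has been queued elsewhere, or that joins mid-path and stays for several links. We do not treat throughput guarantees or the learning problem of [1].

## VIII. Conclusion

On FIFO paths with a Poisson source and single-link Poisson cross traffic, isolated latency certificates imply an E2E guarantee without independence across links. For general service laws, they must be weighted by headroom ratios. For exponential laws, their square roots add up to a universal constant, and no larger exponent works. Merging traffic is the main case left open.

## Appendix A. Proof of the Timetable Inequality

We use two classical facts about the M/G/1 workload [17]. First, $W$ has the law of $\sup_{t\ge0}\{\text{work arriving in }[0,t]-t\}$. Second, with $f(s)=\nu((s,\infty))$, the Pollaczek–Khinchine formula states that

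$$
\Pr(W\in\cdot)=\gamma\sum_{m\ge0}f^{*m},\tag{6}
$$

where $f^{*0}$ is the unit mass at zero.

Condition on $\sigma$ and put $c_d=\delta_d-\sigma_d$ and $B=\sum_dk_du_d(c_d)$. We must show that $\Pr(D>\sum_d\delta_d)\le B/(1-a)$, so we may assume $B<1$. Then (C1) gives $u_d(c_d)<1/2$, and hence $c_d\ge0$. Put $r_d=1/p_d\le1/2$.

*1) Construction.* Start the source at time $0$, and the local traffic of link $d$ at time $\sum_{i<d}\delta_i$. Let $D_t$ be the delay of a tagged packet emitted at time $t$. By stationarity and (1), $\Pr(D_t>y)\uparrow\Pr(D>y)$ for every $y$.

We define a capped workload $Q_d(t)\in[0,c_d]$, an excess $e_d(t)\ge0$, and a timetable

$$
A_d(t)=t+\sum_{i<d}\big(\delta_i+e_i(t)\big).
$$

Initially $Q_d=c_d$ and $e_d=0$. Let $I(t)$ be the smallest index with $e_I(t)>0$, or $\infty$ if there is none. Between events:

- $e_I$ decreases at rate $r_I$, and the other excesses are constant;
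- $Q_d$ decreases until it reaches zero, at rate $1$ if $d<I$ and at rate $1-r_I$ if $d\ge I$.

An event occurs when the source emits a packet, or when some $A_d$, moving continuously, reaches a local arrival time of link $d$. At an event we update the links in the order $d=1,\dots,n$, as follows.

The interval $(A_d(t-),A_d(t)]$ is called a *gap*, and may be empty. Run link $d$ through the gap from workload $Q_d(t-)$, with local traffic only and no cap. Call the result $Y$. Let $s$ be the service time at link $d$ of the packet causing the event, with $s=0$ if that packet is local to another link. Set

$$
Q_d(t)=\min\{Y+s,c_d\},\qquad e_d(t)=e_d(t-)+(Y+s-c_d)_+ .
$$

Let $O_d(t)$ be the sum of the jumps of $e_d$ up to time $t$.

Events occur at a bounded rate, and each $A_d$ is strictly increasing. Because the smallest index recovers first, $A_d$ is determined by the source and the local traffic of links $i<d$. Let $\mathcal G_d$ be the $\sigma$-field generated by these streams. It is independent of the local traffic of link $d$. Since $O_d(t)$ is at most the work given to link $d$ by time $A_d(t)$, induction on $d$ shows that $\mathbb EO_d(t)<\infty$.

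*2) Pathwise Comparison.* Suppose that each source packet emitted at $t$ is given to link $d$ at time $A_d(t)$. We claim that the workload of that link at time $A_d(t)$ is at most $Q_d(t)+e_d(t)$.

Between events, the workload decreases at rate $A_d'$ until it vanishes, while $Q_d+e_d$ decreases at rate at most $A_d'$. At events, the claim is preserved because the workload after a gap is a nondecreasing 1-Lipschitz function of the workload before it.

A source packet emitted at $t$ therefore leaves by $A_d(t)+c_d+e_d(t)\le A_{d+1}(t)$. A tagged packet emitted at $t$ leaves by $A_d(t)+c_d+e_d(t)+\sigma_d=A_{d+1}(t)$. By (1) and induction on $d$, the real packets are no later than this timetable. Thus

$$
D_t\le\sum_d\delta_d+\sum_de_d(t).\tag{7}
$$

It remains to bound the fraction of time during which $I<\infty$.

*3) Potential.* Fix $d$, and omit it from $c,u,\varphi,\gamma,\rho,k,\alpha,Q,O$. Put $u_0=u(c)$, and define $\psi$ on $[0,\infty)$ by

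$$
\psi(0)=0,\qquad\psi'(q)=u(c-q)-u_0 .
$$

This function is convex and nondecreasing. It has $\psi'(0)=0$ and slope $1-u_0$ beyond $c$.

Let $J\psi(q)=\int[\psi(q+s)-\psi(q)]\,\nu(ds)$, and define $J^{\rm src}$ and $J^{\rm loc}$ in the same way. Formula (6) gives $u(y)=\gamma\varphi(y)+\int f(s)u(y-s)\,ds$ for all real $y$. Hence, for $q\ge0$ and $y=c-q$,

$$
J\psi(q)=u(y)-\gamma\varphi(y)-\rho u_0,\qquad
\mathcal L\psi(q):=J\psi(q)-\psi'(q)=\gamma u_0-\gamma\varphi(y).\tag{8}
$$

Put $Z=\psi(Q)+(1-u_0)O$, and write $Q^-=Q(t-)$. At an event, $Z$ jumps by

$$
\big[\psi(Q^-+s)-\psi(Q^-)\big]+\big[\psi(Y+s)-\psi(Q^-+s)\big].\tag{9}
$$

The second bracket vanishes unless the gap is nonempty.

*4) Drift outside Gaps.* By Poisson compensation, the first brackets and the continuous motion together contribute $\mathbb E\int G\,dt$ to $\mathbb EZ$. Here $G$ is evaluated at $q=Q(t)$, so that $y=c-q\ge0$, and there are three cases.

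If $I>d$, then $G=\mathcal L\psi\le\gamma u_0$.

If $I=d$, then $\gamma=r_dk$ and (C3) give

$$
G=\mathcal L\psi+r_d\psi'=\gamma u_0+r_d\big(u(y)-k\varphi(y)-u_0\big)\le\gamma u_0+r_d(a_d-u_0).
$$

If $I=i<d$, then service and local arrivals run at speed $A_d'=1-r_i$. Hence $G=(1-r_i)\mathcal L\psi+r_iJ^{\rm src}\psi$. Put $\zeta=1-r_i+\alpha r_i\le1$. Condition (C2) gives $J^{\rm src}\psi\le\alpha J\psi$ and $\alpha r_i\le\zeta r_d$. By (8) and (C3),

$$
\begin{aligned}
G&\le(1-r_i)\gamma u_0+\alpha r_iu(y)-\zeta\gamma\varphi(y)\\
&\le(1-r_i)\gamma u_0+\zeta r_d\big(u(y)-k\varphi(y)\big)\le(1-r_i)\gamma u_0+r_da_d .
\end{aligned}
$$

In all three cases,

$$
G\le\gamma u_0A_d'+r_da_d\mathbf 1\{I<\infty\}-r_du_0\mathbf 1\{I=d\}.\tag{10}
$$

*5) Gaps.* The length $o>0$ of a gap may be correlated with the service time $s$ that follows it. Both are determined by $\mathcal G_d$, as is the position of the gap. We show that, given $\mathcal G_d$, the second bracket in (9) has mean at most $\gamma u_0o$.

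Let $Y_v(q)$ be the uncapped workload after time $v$, started from $q$ and fed by local traffic only. Dynkin's formula gives

$$
\Gamma(q):=\mathbb E\psi(Y_o(q)+s)-\psi(q+s)=\mathbb E\int_0^o\chi(Y_v(q))\,dv,
$$

where

$$
\chi(q)=\mathcal L\psi(q+s)-J^{\rm src}\psi(q+s)+\psi'(s)\mathbf 1\{q=0\}.
$$

The function $\chi$ is nonincreasing, by (8) and the convexity of $\psi$. Since $Y_v(q)$ is nondecreasing in $q$, the function $\Gamma$ is also nonincreasing.

Let $U$ be a stationary workload process capped at $c$ and fed only by the local traffic of link $d$. It is independent of $\mathcal G_d$. We have $Q(t)\ge U(A_d(t))$, because this holds initially and every update preserves it. The conditional mean of the bracket is therefore at most $\mathbb E\Gamma(U)$, where $U$ has its stationary law.

Let $O^U$ be the work that $U$ discards at the cap during a time $o$. An uncapped workload with the same initial value exceeds the capped one by at most $O^U$. Stationarity and $\psi'\le1-u_0$ thus give

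$$
\mathbb E\Gamma(U)\le(1-u_0)\,\mathbb EO^U .
$$

Finally, Dynkin's formula for the stationary process $\psi(U)$ gives

$$
(1-u_0)\,\mathbb EO^U=o\,\mathbb E(\mathcal L\psi-J^{\rm src}\psi)(U)\le\gamma u_0o .
$$

*6) Summation.* Let $\tau_d$ be the expected time in $[0,t]$ during which $I=d$. Put $\tau=\sum_d\tau_d$ and $\bar e_d=\mathbb Ee_d(t)$, so that $\mathbb EO_d(t)=\bar e_d+r_d\tau_d$.

The integral of $A_d'$ and the gap lengths add up to $A_d(t)-A_d(0)$, whose mean is at most $t+\sum_i\bar e_i$. Combining (10), Step 5, and $\psi\ge0$ yields

$$
(1-u_d(c_d))\,\bar e_d+r_d\tau_d\le\psi_d(c_d)+\gamma_du_d(c_d)\Big(t+\sum_i\bar e_i\Big)+r_da_d\tau .
$$

Multiply by $p_d$ and sum over $d$. Since $p_d(1-u_d(c_d))\ge1>B$, the terms in $\bar e_d$ on the left dominate those on the right. Therefore

$$
(1-a)\tau\le\sum_dp_d\psi_d(c_d)+Bt .
$$

By (7), $\int_0^t\Pr(D_v>\sum_d\delta_d)\,dv\le\tau$. Divide by $t$, let $t\to\infty$, and average over $\sigma$. ∎

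## Appendix B. Construction of the Profiles

The supremum representation of $W$ and the strong Markov property give the classical inequality

$$
\bar F(y)\bar F(z)\le\bar F(y+z),\qquad y,z\ge0.\tag{11}
$$

*1) Proof of Lemma 2(i).* Fix $y\ge0$. By (11) and monotonicity, $\bar F(y-z)\bar F(z)\le\bar F(y)$ for every real $z$.

For $0<v<1$, put $z_v=\inf\{z:\bar F(z)\le v\}$, so that $\bar F(z)>v$ exactly when $z<z_v$. Letting $z\uparrow z_v$ and using right-continuity gives

$$
\Pr\big(\bar F(y-W)>v\big)=\bar F(y-z_v)\le\bar F(y)/v .
$$

Take $\varphi=(b/k)(\bar F-h)_+$ on $[0,\infty)$. Since $\bar F\le\rho$ there,

$$
u(y)\le\bar F(y)+\frac bk\int_h^{\max\{h,\rho\}}\frac{\bar F(y)}v\,dv\le b\bar F(y)\le k\varphi(y)+bh .
$$

For $y<0$ we have $u(y)=\bar F(y)=1$. ∎

*2) Proof of Lemma 2(ii).* Let $V_1,V_2,\dots$ be independent copies of $W$. Let $N\ge1$ be independent of them, with $\Pr(N>m)=k^{-m}$. Let $u$ be the tail of $V_1+\dots+V_N$, and put $\varphi=u/k$ on $[0,\infty)$. Conditioning on $V_1$ confirms that $u(y)=\mathbb E\varphi(y-W)$.

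Fix $y>0$ and $m\ge1$. Put $h=\xi y/m$ and $\ell=\lceil m/\xi\rceil$. For $i\le m$, let $j_i=\max\{\lceil V_i/h\rceil-1,0\}$. Then $V_i\le(j_i+1)h$, and $V_i>j_ih$ whenever $j_i\ge1$. Suppose that $V_1+\dots+V_{m+1}>(1+\xi)y$.

- If $\sum_ij_i<\ell$, then $V_{m+1}>y-h\sum_ij_i>0$.
- Otherwise, lower the $j_i$ until their sum is $\ell$, and note that $\ell h\ge y$.

For each resulting vector $(j_i)$, inequality (11) bounds the probability of these lower bounds on the $V_i$ by $\bar F(y)$. There are $\binom{\ell+m}m\le(3e/\xi)^m$ such vectors. Since $3e/17<1/2$,

$$
u((1+\xi)y)\le\bar F(y)\sum_{m\ge0}\Big(\frac{3e}{\xi k}\Big)^m\le2\bar F(y).
$$

The case $y=0$ follows by right-continuity, and the case $y<0$ is trivial. ∎

## Appendix C. Proofs of the Composition Guarantees

### A. Proof of Theorem 1

Take $\alpha_d=1$ and $p_d=R/\min_{j\ge d}\gamma_j$ for a constant $R\ge2$. Then $p_d$ is nonincreasing in $d$, so (C2) holds, and $k_d=R\kappa_d$.

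For (2), take $R=2\ln(4n)$ and apply Lemma 2(i) with $b=2$ and $h=1/(4n)$. Then $a=1/2$ and $\mathbb Eu_d(\delta_d-\sigma_d)\le2\varepsilon_d$. Lemma 1 gives (2).

For (3), take $R=17/\xi$ and $a_d=0$, with the profiles of Lemma 2(ii). Apply Lemma 1 to the budgets $(1+\xi)\delta_d$, using

$$
u_d\big((1+\xi)\delta_d-\sigma_d\big)\le u_d\big((1+\xi)(\delta_d-\sigma_d)\big)\le2\bar F_d(\delta_d-\sigma_d).\qquad∎
$$

### B. Proof of Theorem 2

*1) Parameters.* Take $\alpha_d=\lambda_d/\Lambda_d$ and $p_d=\frac72(1+\Lambda_dM)$. For $i<d$ we have $\lambda_d\le\Lambda_i$, so

$$
\alpha_d(p_d-1)\le\tfrac52+\tfrac72\lambda_dM\le p_i-1 .
$$

This proves (C2). Since $\gamma_d\Lambda_d=\rho_d/m_d$, we have $k_d=\frac72(\gamma_d+\rho_d/w_d)$. Therefore

$$
\tfrac72\max\{1,\rho_d/w_d\}\le k_d\le\frac7{2w_d}.
$$

Apply Lemma 2(i) with $b=5/3$ and $h=w_d/4$. Its hypothesis holds because $\ln(4v)\le(\ln4)\max\{1,v\}$ for $v>0$, and $\ln4<\frac25\cdot\frac72$. This gives $a=5/12$.

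Lemma 1 now shows that, for any real $\delta'_d$ with sum $x$,

$$
\Pr(D>x)\le\frac{12}7\cdot\frac53\cdot\frac72\sum_d\frac{e^{-\delta'_d/m_d}}{w_d}=10\sum_d\frac{e^{-\delta'_d/m_d}}{w_d}.
$$

*2) Optimization.* Choose $\delta'_d=m_d(x/M-2H-2\ln w_d)$. These numbers sum to $x$, and $e^{-\delta'_d/m_d}=w_d^2e^{2H-x/M}$. This proves the first inequality in (4).

For the original budgets, the weighted arithmetic–geometric mean inequality gives

$$
\sum_d\sqrt{\varepsilon_d}\ge\prod_d\big(\sqrt{\varepsilon_d}/w_d\big)^{w_d}=e^{H-x/(2M)},
$$

which proves the second. Integrating $\min\{1,10e^{2H-x/M}\}$ over $x\ge0$ gives the bound on the mean. ∎

### C. Proof of Proposition 1

*1) Reduction to One Queue.* Number the packets backward, with the tagged packet as $0$ and packet $k$ emitted at $-t_k$. Iterating (1) gives

$$
D=\sup_{k_0\ge k_1\ge\dots\ge k_n=0}\Big\{\sum_d\sum_{k=k_d}^{k_{d-1}}S_{k,d}-t_{k_0}\Big\}.
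$$

Set aside the term $k=k_d$ for each $d<*$, and the term $k=k_{d-1}$ for each $d>*$. The remaining terms contain each packet $0,\dots,k_0$ exactly once, and each is at most $S_{k,*}$. A term set aside is at most $\delta_d+(S_{k,d}-\delta_d)_+$.

Hence $D-\sum_{d\ne*}\delta_d$ is at most the sojourn time in an M/G/1 queue with service times $S_*+\sum_{d\ne*}(S_d-\delta_d)_+$.

*2) Comparison.* Put $v_d=\lambda\mathbb E(S_d-\delta_d)_+$ and $v=\sum_{d\ne*}v_d$. If $v<\gamma_*$, formula (6) shows that the workload law of this queue dominates $(1-v/\gamma_*)$ times the law of $W_*$, as a measure. Thus

$$
\Pr(D>x)\le\varepsilon_*+\sum_{d\ne*}\Big(\Pr(S_d>\delta_d)+\frac{v_d}{\gamma_*}\Big).
$$

This is trivial if $v\ge\gamma_*$.

Formula (6) also gives $\Pr(W_d\le\delta_d)\le\gamma_d/(\gamma_d+v_d)$. Hence $1-\varepsilon_d\le\Pr(S_d\le\delta_d)/(1+v_d/\gamma_d)$, which implies

$$
\Pr(S_d>\delta_d)+\frac{v_d}{\gamma_d}\le\frac{\varepsilon_d}{1-\varepsilon_d}.
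$$

The claim follows because $\gamma_d\ge\gamma_*$. ∎

### D. Proof of Corollary 1

For Pareto service, $\bar F_d(y)$ is asymptotic to a constant times $y^{1-\beta}$ [18]. Hence $\Pr(W_d+\sigma_d>y)\le C'y^{1-\beta}$ for all $y>0$. The upper bound follows from (3) with $\xi=1$, link budgets $x/(2n)$, and $\kappa_d=1$.

A source packet of length $L$ emitted at $-t$ forces $D\ge nL-t$. The number of packets with $nL-t>x$ is Poisson with mean $\lambda\mathbb E(nL-x)_+=\lambda n^\beta x^{1-\beta}/(\beta-1)$. This gives the lower bound. ∎

### E. Proof of Corollary 2

Dropping a packet amounts to replacing its remaining service times by zero. By (1), no departure becomes later, which proves the first claim.

If the tagged packet is dropped at link $d$, it finds $K_d$ earlier packets there. Consider its $K_d$-th predecessor among the packets routed through link $d$. By FIFO and (1), this predecessor leaves link $d$ after time $0$ in the network with unbounded buffers. Its delay $D'$ over links $1,\dots,d$ therefore exceeds its age $X$.

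The age $X$ is Erlang with shape $K_d$ and rate $\lambda_d$. It is independent of $D'$, which depends only on that packet and earlier ones. Theorem 2, applied to the first $d$ links, gives

$$
\Pr(D'>X)\le10d^2\,\mathbb Ee^{-X/M_d},
$$

which is (5). ∎

## Appendix D. Proof of Theorem 3

### A. Necessity of the Weights

*1) Instance.* Fix $d$, and let $j\ge d$ minimize $\gamma_j$. Put $b_i=\rho_i$ for $i\le j$ and $b_i=0$ for $i>j$. Large packets have rate $q\in(0,1)$ and service vector $b$. Small packets have rate $N$ and service times $(\rho_i-qb_i)/N$. The loads are then $\rho_i$.

This is a fixed-length instance with lengths $1$ and $(1-q)/N$, in which large packets leave after link $j$. Tag a small packet; as $N\to\infty$, almost all packets are small. For a small $\omega>0$, set $\delta_d=\omega$ and $\delta_i=b_i+\omega$ for $i\ne d$.

*2) Certificates.* The Laplace transform of $W_i$ is $\gamma_iz/\big(z-\int(1-e^{-zs})\nu_i(ds)\big)$. As $N\to\infty$, it converges to that of a sum of independent uniform variables on $[0,b_i]$. The number of summands is at least $m$ with probability $(qb_i/(\gamma_i+qb_i))^m$. In the limit, $\varepsilon_d\le qb_d/\gamma_d$, and $\varepsilon_i=O(q^2)$ for $i\ne d$.

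*3) True Delay.* Suppose that the last large packet was emitted at $-t$. Link $j$ cannot start on the later small packets before time $-t+\sum_ib_i$. Their work at link $j$ converges to $(\rho_j-qb_j)t$. In the limit, $D\ge\sum_ib_i-(\gamma_j+qb_j)t$, and so

$$
\liminf_{N\to\infty}\Pr(D>x)\ge q\,\frac{b_d-n\omega}{\gamma_j}-O(q^2).
$$

Letting $q\to0$ and then $\omega\to0$ yields $R_d\ge\gamma_d/\gamma_j=\kappa_d$.

For the statement with slack, take $b_d=\rho_d$ and $b_i=0$ for $i\ne d$. The same argument applies with $(1+\xi)n\omega$ in place of $n\omega$. ∎

### B. Necessity of the Square Root

As in [10], one long packet delays its successors at every link. We add a nearly saturated last link, which extends this effect to about $n^2$ successors.

*1) Instance.* Let $n$ be large, $\ell=\ln n$, and $b=(n-1)/\ell$. Lengths are exponential with mean one. The first $n-1$ links have speed $\ell$, the last has speed $1$, and $1/\lambda=1+\ell/b$. Then

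$$
M=\frac{n-1}{\ell-\lambda}+1+\frac b\ell=b\,\big(1+O(1/\ell)\big).
$$

*2) Delay.* Let $L_k$ and $-t_k$ be the length and emission time of the $k$-th predecessor of the tagged packet. That predecessor needs time $bL_k$ to cross the first $n-1$ links. The last link must then serve it and all later packets. With $X_k=\sum_{i=1}^kL_i-t_k$ and $N=\lfloor b^2/\ell\rfloor$, this gives

$$
D\ge b\max_{k\le N}L_k-\max_{k\le N}|X_k| .\tag{12}
$$

The random walk $X$ has step mean $-\ell/b$ and step variance at most $5$. Doob's inequality gives

$$
\mathbb E\max_{k\le N}|X_k|\le N\ell/b+2\sqrt{5N}\le6b .
$$

Also $\mathbb E\max_{k\le N}L_k\ge\ln N=2\ln n-3\ln\ln n-o(1)$. Taking expectations in (12) and dividing by $M$ proves the bound on the mean.

*3) Violation.* Given $z>1/2$, choose $\theta\in(1/z,2)$ and put $\delta_d=\theta m_d\ln n$. Then $\sum_d\varepsilon_d^{\,z}=n^{1-\theta z}\to0$, and $x=(\theta+o(1))\,b\ln n$.

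In probability, $\max_{k\le N}L_k/\ln n\to2$ and $\max_{k\le N}|X_k|/(b\ln n)\to0$. Hence (12) gives $\Pr(D>x)\to1$. ∎

### C. Loss on Two Links

Consider the $K$-th predecessor of the tagged packet, and measure time from its emission. As $\lambda\to0$, it finds the network empty with probability tending to one, independently of its own length and of later packets. If its length is $v$, it then occupies link $2$ during $[v,2v]$.

Its $K$ successors have lengths $L_1,\dots,L_K$ with sum $\Sigma$. Their emission times $t_1<\dots<t_K$ have density $\lambda^Ke^{-\lambda t_K}$. The last successor is the tagged packet, which is dropped if it leaves link $1$ before time $2v$. This happens when

$$
\Sigma<v\qquad\text{and}\qquad t_i+\sum_{j\ge i}L_j<2v\quad\text{for all }i.\tag{13}
$$

We use Takács' ballot theorem [19]. It states that if masses of total $\Sigma\le T$ are placed at independent uniform points of $[0,T]$, then the mass in $[0,t]$ is at most $t$ for all $t$ with probability $1-\Sigma/T$.

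Apply it backward from $T=2v$. For $\Sigma<v$, the volume of emission times satisfying (13), averaged over the orderings of the lengths, is

$$
\frac{(2v)^K}{K!}\Big(1-\frac{\Sigma}{2v}\Big)\ge\frac{(2v)^K}{2\,K!}.
$$

Fatou's lemma gives

$$
\liminf_{\lambda\to0}\lambda^{-K}\Pr(\text{drop at link }2)\ge2^{K-1}\int_0^\infty\frac{v^Ke^{-v}}{K!}\Pr(\Sigma<v)\,dv .
$$

The integral is the probability that a Gamma variable of shape $K$ is smaller than an independent one of shape $K+1$ with the same scale. This probability is at least $1/2$. ∎
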